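\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bfseries On the number of hidden layers needed for
regression on a Lipschitz-manifold}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Least squares regression with fully connected ReLU networks with
unrestricted weights is studied for a $p$-smooth regression function on
$\R^d$ and a predictor on a Lipschitz-manifold of dimension $d^*<d$.
Kohler, Langer and Reif obtained the rate $n^{-2p/(2p+d^*)}$, up to a
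logarithmic factor, with width of order $n^{d^*/(2(2p+d^*))}$ and depth of
order $\log n$. We keep this width and ask how many hidden layers the rate
requires. It is shown that $\max\{3,\lceil p/d^*\rceil\}$ layers always
suffice. For a uniformly distributed predictor, the least number depends on
the manifold. If $d<2d^*$ and $p>2d^*$, it equals $\lceil p/d^*\rceil$ on
every smooth manifold. Rough manifolds can be easier: we construct a
Lipschitz graph on which $\lceil p/d\rceil+4$ layers suffice, which for
large $p$ is fewer than on any smooth manifold of the same dimension in
$\R^d$. If $d<2d^*$, no Lipschitz-manifold permits fewer than $p/d$ layers.
Finally, on a smooth manifold that is free of order $\kappa$ everywhere and
of order $\kappa+1$ nowhere, the least number is
$\lceil 2p/((\kappa+1)d^*)\rceil$ whenever this is at least $2\kappa+3$.

\section{Introduction}
Convergence results for deep neural networks usually specify the number of
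hidden layers only up to a large constant or a logarithmic factor. They
therefore say little about how much depth a given problem needs. We study
this question in nonparametric regression.

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically
distributed in $\R^d\times\R$. An estimate $m_n$ of the regression function
$m(x)=\EXP\{Y|X=x\}$ is built from the $n$ pairs $(X_i,Y_i)$ and is judged
by its $L_2$ error $\int|m_n-m|^2\,d\PROB_X$. We use the following notion
of smoothness.

\begin{definition}
Write $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. A function is
\emph{$p$-smooth} if its partial derivatives of orders $0,\dots,q$ exist
and are bounded, and those of order $q$ are H\"older continuous with
exponent $s$.
\end{definition}

\subsection{Intrinsic dimensionality}
The minimax rate for $p$-smooth functions of $d$ variables is
$n^{-2p/(2p+d)}$ (Stone (1982)). It improves if $X$ lies on a manifold of
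dimension $d^*$. Throughout, $1\le d^*<d$.

\begin{definition}
\textbf{a)} A \emph{Lipschitz-manifold} $\M\subset\R^d$ is a finite
nonempty union of bi-Lipschitz images of $[0,1]^{d^*}$. The \emph{uniform
distribution} on $\M$ is the normalized $d^*$-dimensional Hausdorff measure.

\noindent\textbf{b)} A \emph{smooth manifold} is a compact
$d^*$-dimensional $C^\infty$ submanifold of $\R^d$ without boundary. A
\emph{smooth piece} of $\M$ is a subset of $\M$ which is the image of a
$C^\infty$ embedding $\psi$ of a nonempty open subset of $\R^{d^*}$.

\noindent\textbf{c)} Let $\kappa\in\N$. A smooth piece is
\emph{$\kappa$-free} at $\psi(u)$ if the vectors $\partial^\alpha\psi(u)$,
$1\le|\alpha|\le\kappa$, are linearly independent. A smooth manifold is
$\kappa$-free if it is so at every point.
\end{definition}

Part a) includes the manifolds of Kohler, Langer and Reif (2021), and it
allows a boundary, as does the example in their Remark~1. Freeness (cf.\
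Gromov (1986)) does not depend on the parametrization. It means that every
Taylor polynomial of degree $\kappa$ at $u$ is that of a function
$a\cdot(1,\psi)$ with $a\in\R^{d+1}$. Every smooth piece is $1$-free, and a
circle is $2$-free. A piece is nowhere $2$-free if it is flat or if
$d<d^*(d^*+3)/2$, so in particular if $d<2d^*$.

\subsection{Neural networks}
Let $\sigma(t)=\max\{t,0\}$ act componentwise. The class $\F(L,r)$ of fully
connected networks with $L$ hidden layers of width $r$ consists of the
functions
\[
W_L\circ\sigma\circ W_{L-1}\circ\dots\circ\sigma\circ W_0
\]
with arbitrary affine maps $W_0:\R^d\to\R^r$,
$W_1,\dots,W_{L-1}:\R^r\to\R^r$ and $W_L:\R^r\to\R$. Put
$T_\beta t=\max\{-\beta,\min\{t,\beta\}\}$. We consider the estimate
\begin{equation}\label{est}
m_n=T_{c_1\log n}\tilde m_n,\quad
\tilde m_n\in\operatorname*{arg\,min}_{g\in\F(L,r_n)}
\frac1n\sum_{i=1}^n|Y_i-g(X_i)|^2,\quad
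r_n=\Big\lceil c_2\, n^{\frac{d^*}{2(2p+d^*)}}\Big\rceil,
\end{equation}
where $c_1$ is sufficiently large and $c_2>0$. If the minimum is not
attained, any network within $1/n$ of the infimum may be used.

Kohler, Langer and Reif (2021) take $L$ of order $\log n$ and bound the
expected $L_2$ error by a constant times $(\log n)^6n^{-2p/(2p+d^*)}$. The
next quantity measures how far their depth can be reduced.

\begin{definition}
Let $X$ be uniform on $\M$ and let $Y-m(X)$ be standard normal and
independent of $X$. Then $L^*(\M,p)$ is the least $L\in\N$ for which the
estimate \eqref{est} has expected $L_2$ error
$O(n^{-2p/(2p+d^*)+\varepsilon})$ for every $p$-smooth $m:\R^d\to\R$ and
every $\varepsilon>0$.
\end{definition}

\subsection{Main results}
The theorem of Kohler, Langer and Reif needs no smoothness of the charts,
and one may suspect that rough charts have to be paid for by extra layers.
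We show that they do not. For $p>2d^*$, flat manifolds are the worst case,
with $L^*=\lceil p/d^*\rceil$. Freeness of order $\kappa$ reduces the depth
by the factor $2/(\kappa+1)$, apart from rounding and small values of $p$.

Roughness can save more layers than curvature. We construct a Lipschitz
graph $\M_0$ whose normal coordinates store binary digits of the tangential
ones, so that a network can read $d$ streams of digits in parallel instead
of $d^*$. On $\M_0$ we have $L^*\le\lceil p/d\rceil+4$. For $d<2d^*$ we
prove the matching bound $L^*\ge p/d$ for \emph{every} Lipschitz-manifold.

For example, let $p>4$ and consider surfaces in $\R^3$. Every smooth
surface needs exactly $\lceil p/2\rceil$ layers, and the best Lipschitz
surface needs between $\lceil p/3\rceil$ and $\lceil p/3\rceil+4$.

\subsection{Related results}
Rates governed by the intrinsic dimension were also proved by
Schmidt-Hieber (2019), Nakada and Imaizumi (2020) and Jiao et al.\ (2023).
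Nagler and Langer (2026) treat networks of variable width and depth on sets
of low Minkowski dimension.

On a cube it is known that a depth independent of the accuracy suffices.
Petersen and Voigtlaender (2018) use sparse networks of depth of order
$(1+p/d)\log(2+p)$ and show that order $p/d$ is necessary. Lu et al.\
(2021) reach the error $r^{-2p/d}$, up to logarithms, with depth of order
$p^2+d$. Nagler (2026) obtains the optimal joint order in width and depth,
with both specified up to constant factors. Counting linear pieces along
straight lines gives the lower bound $r^{-2L}$ (Yarotsky (2017), Safran and
Shamir (2017)); see Liu et al.\ (2026) for the resulting saturation at
constant depth. That argument needs line segments in the domain, and our
upper bounds show that its conclusion can fail on curved and on rough
manifolds. We are not aware of earlier work that determines the least depth
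on a manifold or its dependence on the geometry.

Several of our tools are borrowed. The coarse cells and the two-scale
covering bound come from Kohler and Langer (2021) and Kohler, Langer and
Reif (2021). Digit extraction goes back to Bartlett, Maiorov and Meir
(1998). Polarization is used for multiplication by Yarotsky (2017), and
multiscale piecewise polynomials by Siegel (2023). Storing digits in a
Cantor-type number is familiar from the Kolmogorov--Arnold representation
(Schmidt-Hieber (2021)). Our general lower bound combines the count of
linear regions (cf.\ Raghu et al.\ (2017)) with a theorem of Demailly and
Koll\'ar (2001) and the Yomdin--Gromov lemma. Its reduction to leading
monomials follows an idea of de Fernex, Ein and Musta\c{t}\u{a} (2004).

\subsection{Notation}
For a multi-index $\alpha$, $|\alpha|$ is the sum of its entries. The
components of a vector $u$ are $u^{(i)}$. We write
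$\lfloor u\rfloor_h=h\lfloor u/h\rfloor$, componentwise. Dyadic cubes are
half-open, and the corner of a cube is its lower left corner. Step
functions are right-continuous. The letters $c,C$ denote positive constants
that may change from line to line. They may depend on $d$, $p$, $L$, the
manifold and the target function, but not on $n$ or the width.

\subsection{Outline of the paper}
Section~\ref{s2} contains the statistical results. They are derived from an
approximation theorem (Section~\ref{s3}) and from lower bounds
(Section~\ref{s4}). A volume estimate is proved in the appendix.

\section{Main result}\label{s2}
We begin with the rough manifold. Let $b_j(t)$ be the $j$-th binary digit
of $t\in[0,1)$. Replace each jump of $b_j$ by a linear ramp on the interval
of length $2^{-j-j^2}$ to its left. This gives a function
$\tilde b_j:[0,1]\to[0,1]$ with Lipschitz constant $2^{j+j^2}$, whose ramps
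have total length at most $2^{-j^2}$. With $\eta_j=2^{-(d^*+3)j^2}$ set
\begin{equation}\label{rough}
g_l(u)=\sum_{j\ge1,\ j\equiv l\ (\mathrm{mod}\ d)}\eta_j
\sum_{i=1}^{d^*}2^{i-1}\,\tilde b_j(u^{(i)}),\qquad l=1,\dots,d-d^*,
\end{equation}
and
\[
\M_0=\{(u,g_1(u),\dots,g_{d-d^*}(u)):u\in[0,1]^{d^*}\}.
\]
Since $\sum_j\eta_j2^{d^*+j+j^2}\le\sum_j2^{-j^2}<1$, the $g_l$ are
Lipschitz continuous with values in $[0,1)$. So $\M_0$ is a
Lipschitz-manifold. It does not depend on $p$ or $n$.

\begin{theorem}\label{th1}
Assume that $\EXP\{\exp(c_3Y^2)\}<\infty$ for some $c_3>0$, that
$m:\R^d\to\R$ is $p$-smooth, and that $\mu=\PROB_X$ is concentrated on a
Lipschitz-manifold $\M$. Let $L\in\N$ be fixed, and assume one of the
following conditions.
\begin{enumerate}
\item[(i)] $L\ge\max\{3,p/d^*\}$.
\item[(ii)] $\M$ is a $\kappa$-free smooth manifold, $L\ge3$ and
$(\kappa+1)(L-1)+2\ge2p/d^*$.
\item[(iii)] $\M$ is a $\kappa$-free smooth manifold, $L\ge2\kappa+3$ and
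$(\kappa+1)L\ge2p/d^*$.
\item[(iv)] $\M=\M_0$, $\mu$ has a bounded density with respect to the
uniform distribution, and $L\ge p/d+4$.
\end{enumerate}
Then the estimate \eqref{est} satisfies, for $n\ge2$,
\[
\EXP\int|m_n-m|^2\,d\PROB_X\le C(\log n)^4\,n^{-\frac{2p}{2p+d^*}}.
\]
\end{theorem}

The second theorem says how far these depths can be improved.

\begin{theorem}\label{th2}
Let $\M$ be a Lipschitz-manifold and $p>0$.

\noindent\textbf{a)} We have
\[
\frac{2p}{d(d+1)}\le L^*(\M,p)\le
\max\Big\{3,\Big\lceil\frac p{d^*}\Big\rceil\Big\},
\qquad\text{and}\qquad L^*(\M,p)\ge\frac pd\quad\text{if }d<2d^*.
\]
\textbf{b)} If $p>2d^*$ and $\M$ has a smooth piece that is nowhere
$2$-free, then $L^*(\M,p)=\lceil p/d^*\rceil$.

\noindent\textbf{c)} Let $\M$ be a $\kappa$-free smooth manifold with a
piece that is nowhere $(\kappa+1)$-free, and let
$\Lambda=\lceil2p/((\kappa+1)d^*)\rceil$. Then
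$\Lambda\le L^*(\M,p)\le\max\{3,\Lambda+1\}$. If $\Lambda\ge2\kappa+3$,
then $L^*(\M,p)=\Lambda$.

\noindent\textbf{d)} We have $L^*(\M_0,p)\le\lceil p/d\rceil+4$, whereas
$L^*(\M,p)\ge2p/(d+d^*)$ whenever $\M$ has a smooth piece.
\end{theorem}

\begin{remark}
For curves in the plane and $p>9$, a segment needs exactly $\lceil p\rceil$
layers, a circle needs exactly $\lceil2p/3\rceil$, and $\M_0$ needs at most
$\lceil p/2\rceil+4$.
\end{remark}

\begin{remark}
The lower bounds do not use the least squares principle. They hold for
every estimate that is a truncated network of width at most
$r_nn^{o(1)}$. We make no claim about substantially wider networks.
\end{remark}

\begin{remark}
Our approximations are in $L_2(\mu)$, not in the supremum norm, and they
use that the weights in $\F(L,r)$ are unrestricted. We do not decide
whether fewer than three layers suffice when $p\le2d^*$. For $d\ge2d^*$, we
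show that the smallest value of $L^*$ over all Lipschitz-manifolds grows
linearly in $p$, but we do not determine the slope.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th1}]
Under our moment condition and for bounded $m$, one has for $r_n\ge2$
\[
\EXP\int|m_n-m|^2d\mu\le C\,\frac{(\log n)^3L^2r_n^2\log(Lr_n^2)}{n}
+2\inf_{g\in\F(L,r_n)}\int|g-m|^2d\mu .
\]
This is the inequality in the proof of Theorem~1 of Kohler, Langer and Reif
(2021). It follows from Theorem~1 of Bagirov, Clausen and Kohler (2009) and
Lemma~19 in Supplement~B of Kohler and Langer (2021). By Theorem~\ref{th3}
below, the infimum is at most $Cr_n^{-4p/d^*}\le Cn^{-2p/(2p+d^*)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
All upper bounds follow from Theorem~\ref{th1}. For the lower bounds, note
that every polynomial agrees on $\M$ with a $p$-smooth function. Hence, for
$L=L^*(\M,p)$, truncated networks from $\F(L,r_n)$ approximate each
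polynomial with squared error $O(r_n^{-4p/d^*+\varepsilon})$ for every
$\varepsilon>0$. Theorem~\ref{th4}b) below yields $\vartheta dL\ge2p$,
which gives a). Theorem~\ref{th4}a) yields $(\kappa+1)L\ge2p/d^*$ if some
smooth piece is nowhere $(\kappa+1)$-free, which gives b) and c). For d),
take $\kappa=\lfloor d/d^*\rfloor$. The pure derivatives of $\psi$ of
orders $1,\dots,\kappa+1$ are $(\kappa+1)d^*>d$ vectors, so every smooth
piece is nowhere $(\kappa+1)$-free.
\end{proof}

\section{Approximation on a Lipschitz-manifold by networks of fixed
depth}\label{s3}

\subsection{An approximation result}
\begin{theorem}\label{th3}
Let $f:\R^d\to\R$ be $p$-smooth, let $\mu$ be a probability measure on a
Lipschitz-manifold $\M$, and assume one of the conditions (i)--(iv) of
Theorem~\ref{th1}. Then
\[
\inf_{g\in\F(L,r)}\int|f-g|^2\,d\mu\le C\,r^{-4p/d^*}
\qquad\text{for all }r\in\N.
\]
In the cases (i)--(iii), $C$ does not depend on $\mu$.
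\end{theorem}

\subsection{Idea of the proof of Theorem~\ref{th3}}
In the cases (i)--(iii) we rescale so that $\M\subset[0,1)^d$. Let
\[
M=2^\nu,\qquad R=M^{d^*}
\]
with a large integer $\nu$. It suffices to construct a network with $L$
hidden layers and width $O(R)$ whose distance from $f$ in $L_2(\mu)$ is
$O(M^{-2p})$.

In this section, $O(\cdot)$ and ``bounded coefficients'' are meant
uniformly in $\nu$ and in all cubes involved. All polynomials have degree
$O(1)$ and $O(1)$ variables. ``Within'' refers to the supremum norm.

The early layers only locate the input in a coarse cell and read its
digits. Essentially all arithmetic is done in one further layer. This is
possible because a polynomial in several digits to base $K$ is a sum of
functions of integer linear forms, and each such form takes only $O(K)$
values. Thus the depth is governed by how many digits are needed and how
fast they can be read. Curvature lowers the number needed, and the
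roughness of $\M_0$ speeds up the reading. We carry this out in five key
steps.

\subsection{Key step 1: Networks of gates}
A \emph{gate} on a linear space $V$ of functions is a function
$\varphi\,\ind\{\chi\ge0\}$ with $\varphi,\chi\in V$. In particular,
$\varphi$ and $\sigma(\varphi)$ are gates. Let $V_0$ be the space of affine
functions, and let $V_\ell$ be spanned by the constants and at most $N$
gates on $V_{\ell-1}$. We say that the elements of $V_L$ are computed by a
\emph{gate network} with $L$ layers and width $N$. Functions can be passed
on from layer to layer, so in networks of width $O(R)$ we may assume
$V_{\ell-1}\subset V_\ell$.

\begin{lemma}\label{le1}
A function computed by a gate network with $L$ layers and width $N$ lies in
the $L_2(\mu)$-closure of $\F(L,2N)$.
\end{lemma}
\begin{proof}
Replace each gate by $\sigma(\varphi+\tau^2\chi+\tau)-\sigma(\tau^2\chi+\tau)$.
This expression is at most $|\varphi|$ in absolute value. For fixed values
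of $\varphi$ and $\chi$ it equals the gate once $\tau$ is large. By
induction over the layers, the resulting networks are bounded on $\M$
uniformly in $\tau$, and at each point they are exact for all large $\tau$.
Dominated convergence completes the proof.
\end{proof}

From now on we construct gate networks only.

\begin{lemma}\label{le2}
Let $V$ be a linear space of bounded functions on some set, containing the
constants, and let $K\in\N$.

\noindent\textbf{a)} If $\varphi,\chi\in V$ and $S$ is a step function with
$O(K)$ steps, then $S(\chi)\varphi$ is a sum of $O(K)$ gates.

\noindent\textbf{b)} Let $\chi_1,\dots,\chi_j\in V$ be integer-valued and
of size $O(K)$. For every polynomial $P$ and every $\varphi\in V$, the
function $P(\chi_1,\dots,\chi_j)\varphi$ is a sum of $O(K)$ gates.

\noindent\textbf{c)} If $\chi_1,\dots,\chi_j\in V$ are of size $O(1)$ and
$P$ has bounded coefficients, then $P(\chi_1,\dots,\chi_j)$ is within
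$O(K^{-2})$ of a sum of $O(K)$ gates.

\noindent\textbf{d)} If $\chi\in V$ is integer-valued and $g$ is a sum of
$N$ gates, then $g\,\ind\{\chi=0\}$ is a sum of $2N$ gates.
\end{lemma}
\begin{proof}
For a), use one gate for each jump of $S$ and one for its initial value.

Let $D$ be the degree of $P$. For $a\le D$, the powers $(\omega\cdot y)^a$
with $\omega\in\{0,\dots,D\}^j$ span the homogeneous polynomials of degree
$a$, because no nonzero polynomial of degree $a$ vanishes on this grid. So
$P(y)=\sum_\omega P_\omega(\omega\cdot y)$ with univariate polynomials
$P_\omega$ depending linearly on $P$. In b), the form
$\sum_i\omega^{(i)}\chi_i$ takes $O(K)$ values, and a) applies. In c),
replace each $P_\omega$ by its piecewise linear interpolant with mesh $1/K$.

For d), take $B>\sup|\chi'|$ and use
\[
\varphi\,\ind\{\chi'\ge0\}\,\ind\{\chi=0\}
=\varphi\,\ind\{\chi'+B\chi\ge0\}-\varphi\,\ind\{\chi-1\ge0\}.\qedhere
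\]
\end{proof}

\subsection{Key step 2: The layer that does the arithmetic}
Let $A\subset[0,1)^d$, and let $u=u(x)$ consist of $k$ of the coordinates
of $x$. Let $A_1,A_2,\dots$ be finitely many disjoint subsets of $A$,
called \emph{patches}. Fix integers $\kappa\ge1$ and $H\ge2$, and assume
the following.
\begin{enumerate}
\item[(A1)] Each $u(A_i)$ lies in a dyadic cube $Q_i\subset[0,1)^k$ of side
$1/M$. It meets $O(2^{jd^*})$ dyadic cubes of side $2^{-j}/M$ for
$j=1,\dots,\nu$.
\item[(A2)] For each fixed $E\in\N$, each $i$ and each $|\alpha|\le\kappa$,
there are polynomials $a$ (with values in $\R^{d+1}$) and $B_\gamma$, with
bounded coefficients, such that
\[
(u-z)^\alpha=a(z)\cdot(1,x)+\sum_{|\gamma|=\kappa+1}B_\gamma(z,u)(u-z)^\gamma
+O(M^{-E})\qquad(x\in A_i,\ z\in Q_i).
\]
\item[(A3)] $V$ is a linear space of bounded functions on $A$. It contains
the affine functions, their products with each $\ind_{A_i}$, and the first
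$H\nu$ binary digits of each component of $u$.
\end{enumerate}
For $\kappa=1$, condition (A2) always holds, with $B_\gamma=0$.

\begin{lemma}\label{le3}
Assume (A1)--(A3). Let the functions $F_i:Q_i\to\R$ be $p$-smooth with
uniform bounds, and let $P_i$ be the Taylor polynomial of degree $q$ of
$F_i$ at the corner of $Q_i$.

\noindent\textbf{a)} $\sum_i\ind_{A_i}P_i(u)$ is within
$O(M^{-(\kappa+1)H-2d^*})$ of a sum of $O(R)$ gates on $V$.

\noindent\textbf{b)} If $p\le(\kappa+1)(H-1)+d^*$, then
$\sum_i\ind_{A_i}(F_i-P_i)(u)$ is within $O(M^{-2p})$ of such a sum.

\noindent\textbf{c)} If $2p\le(\kappa+1)H+2d^*$, then
$\sum_i\ind_{A_i}F_i(u)$ is within $O(M^{-2p})$ of such a sum.
\end{lemma}

\begin{proof}
We first treat one scale. Let $\delta,h,K$ be integer powers of two with
\[
\delta\le1,\qquad M^{-H}\le h\le\min\{\delta,1/M\},\qquad1\le K\le R,\qquad
\delta/h\le K^{2H}.
\]
For some of the indices $i$, select one dyadic cube $Q_i'$ of side
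$\delta$, with corner $u_i$, and a polynomial $G_i$ with bounded
coefficients. We claim that
\begin{equation}\label{one}
\sum_i\ind\{x\in A_i,\ u\in Q_i'\}\,G_i\big((u-u_i)/\delta\big)
\end{equation}
is within $O((h/\delta)^{\kappa+1}K^{-2})$ of a sum of $O(K)$ gates, and
that this sum vanishes outside the selected sets.

Put
\[
z=\lfloor u\rfloor_h,\qquad y=(z-\lfloor u\rfloor_\delta)/\delta,\qquad
v=(u-z)/h.
\]
The components of $y$ and $v$ belong to $V$ and take values in $[0,1)$. On
the $i$-th selected set we have $z\in Q_i$, $z=u_i+\delta y$, $u=z+hv$, and
\[
G_i\big((u-u_i)/\delta\big)=\sum_\alpha\frac{\partial^\alpha G_i(y)}{\alpha!}
\,\delta^{-|\alpha|}(u-z)^\alpha .
\]
Insert (A2) for $|\alpha|\le\kappa$. The right-hand side becomes
\[
\sum_\beta y^\beta\lambda_{i,\beta}(x)
+(h/\delta)^{\kappa+1}\sum_{\beta,\gamma}c_{i,\beta,\gamma}\,y^\beta v^\gamma
+O(\delta^{-\kappa}M^{-E}),
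\]
with affine functions $\lambda_{i,\beta}$ and numbers
$c_{i,\beta,\gamma}=O(1)$. For $E=(2\kappa+1)H+2d^*$, the last term is
within the claimed error.

The functions $\sum_i\ind_{A_i}\lambda_{i,\beta}$ and
$\sum_i\ind_{A_i}c_{i,\beta,\gamma}$ belong to $V$. Each component of $y$
is a linear combination of at most $2H$ digits to base $K$, and these
digits belong to $V$ (if $K=1$, then $y=0$). So Lemma~\ref{le2}b)
represents the first sum exactly, for all $i$ at once. The second sum is a
polynomial in $y$, $v$ and the functions
$\sum_i\ind_{A_i}c_{i,\beta,\gamma}$, so Lemma~\ref{le2}c) approximates it
within $O(K^{-2})$.

It remains to restrict the result to the selected sets. The positive
integer
\[
\mathrm{code}(u)=1+\sum_{l=1}^k\delta^{1-l}\lfloor u^{(l)}/\delta\rfloor
\]
identifies the cube of side $\delta$ that contains $u$, and it belongs to
$V$. Apply Lemma~\ref{le2}d) with
$\chi=\mathrm{code}(u)-\sum_i\mathrm{code}(u_i)\ind_{A_i}$, where the sum
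runs over the selected indices. This proves the claim.

Part a) is the claim with $\delta=1$, $h=M^{-H}$ and $K=R$.

For b), let $\delta_j=2^{-j}/M$. Let $P_{i,j}(u)$ be the value at $u$ of
the Taylor polynomial of degree $q$ of $F_i$ at
$\lfloor u\rfloor_{\delta_j}$. Then
\[
F_i-P_i=\sum_{j=1}^\nu(P_{i,j}-P_{i,j-1})+O(M^{-2p})\qquad\text{on }Q_i .
\]
On each dyadic cube of side $\delta_j$, the $j$-th difference is a
polynomial of size $O(\delta_j^p)$. By (A1), its total contribution is
$\delta_j^p$ times a sum of $O(2^{jd^*})$ functions \eqref{one} with
disjoint selected sets. Write $l=\nu-j$, and apply the claim with
\[
\delta=\delta_j=2^lM^{-2},\qquad h=\delta_j2^{-(H-1)l},\qquad
K=2^{\lceil3d^*l/4\rceil}.
\]
This choice is admissible, since $\log_2(1/h)=2\nu+(H-2)l\le H\nu$. The
number of gates is $O(2^{jd^*}K)=O(R\,2^{-d^*l/4})$. The error is at most
\[
CM^{-2p}\,2^{l(p-(\kappa+1)(H-1)-3d^*/2)}\le CM^{-2p}\,2^{-d^*l/2}.
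\]
Summing both bounds over $l$ gives b).

Part c) follows from a) and b), because $H/2\le H-1$.
\end{proof}

\subsection{Key step 3: Reading digits, and the cases (i) and (ii)}
Let $0<\delta'\le\delta\le1$. The part of $\M$ in a cube of side $\delta$
meets $O((\delta/\delta')^{d^*})$ dyadic cubes of side $\delta'$. Indeed,
its preimage under each bi-Lipschitz chart has diameter $O(\delta)$, so it
is covered by $O((\delta/\delta')^{d^*})$ cubes of side $\delta'$. The
image of each of these cubes has diameter $O(\delta')$.

Take $A=\M$. As patches take the nonempty intersections of $\M$ with the
dyadic cubes of side $1/M$. There are $O(R)$ of them.

For a coordinate $t$ of $x$, the binary digits in the positions
$(\ell-1)d^*\nu+1,\dots,\ell d^*\nu$ are step functions of
$t-\lfloor t\rfloor_{R^{-(\ell-1)}}$, all with the same $R$ steps. By
induction, layer $\ell$ computes them with $O(R)$ gates. The integer code
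of the cube of side $1/M$ is available after layer $1$. By
Lemma~\ref{le2}d), layer $2$ can therefore also compute all products
$\ind_{A_i}\cdot(1,x)$. Since $L\ge3$, the space $V_{L-1}$ satisfies (A3)
with
\[
H=(L-1)d^*\ge2 .
\]

In case (i), apply Lemma~\ref{le3}c) with $u=x$, $\kappa=1$ and $F_i=f$.
Condition (A1) is the covering bound above, and $2p\le2Ld^*=2H+2d^*$.

In case (ii), cover $\M$ by finitely many open sets in each of which it is
a smooth graph $x=\psi(u)$ over $d^*$ of the coordinates. For large $\nu$,
every patch lies in one such graph, with $Q_i$ in a fixed compact subset of
the domain of $\psi$. Group the patches by their graph. We treat each group
separately and add the results.

Put $F_i=f\circ\psi$. Condition (A1) holds because $k=d^*$. By freeness,
the linear map that sends $a\in\R^{d+1}$ to the Taylor polynomial of degree
$\kappa$ of $a\cdot(1,\psi)$ at $z$ is onto. It thus has a right inverse
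that is smooth in $z$. Hence there is a smooth $a(z)$ for which this Taylor
polynomial equals $(u-z)^\alpha$. Taylor's formula with integral remainder
gives the identity in (A2) exactly, with smooth functions $a$ and
$B_\gamma$. Replacing them by their Taylor polynomials of degree $E$ at the
corners of $Q_i$ and $Q_i\times Q_i$ proves (A2). The inequality in (ii) is
that of Lemma~\ref{le3}c), which settles this case.

\subsection{Key step 4: Saving one more layer, and the case (iii)}
Keep the setting of case (ii), and fix one group of patches. Now
$H\ge d^*+2$, so
\[
p\le(\kappa+1)(H+d^*)/2\le(\kappa+1)(H-1),
\]
and Lemma~\ref{le3}b) applies. It remains to approximate
$\sum_i\ind_{A_i}P_i(u)$ within $O(R^{-(\kappa+1)L})$. Let $\mathcal N_\ell$
denote the functions computed by $\ell$ layers of $O(R)$ gates.

Let $\Omega=\{0,\dots,\kappa+1\}^{d^*}$. For $\omega\in\Omega$ and
$1\le\ell\le L$ put
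\[
t_\ell=\lfloor\omega\cdot u\rfloor_{R^{-\ell}},\qquad
w_\ell=\omega\cdot u-t_\ell,\qquad z_\ell=\lfloor u\rfloor_{R^{-\ell}},
\]
suppressing the dependence on $\omega$. For $\ell\ge2$, the increment
$s_\ell=t_\ell-t_{\ell-1}\in[0,R^{-(\ell-1)})$ is a step function of
$w_{\ell-1}$ with $R$ steps. So $w_\ell\in\mathcal N_\ell$.

Let $\mathcal D_\ell$ consist of the functions that vanish off the patches
and are, on each patch, polynomials with bounded coefficients in the $t_j$
with $\omega\in\Omega$ and $j\le\ell$. These variables include the
components of $z_j$. Let $\mathcal A_\ell$ consist of the functions
$a\cdot(1,x)$, where the components of $a$ are in $\mathcal D_\ell$. The
$t_j$ are linear in the integers $Rt_1$ and $R^js_j$, which are of size
$O(R)$. So Lemma~\ref{le2}b) gives
\begin{equation}\label{f1}
\mathcal D_\ell\cdot\mathcal A_\ell\subset\mathcal A_\ell
\subset\mathcal N_{\ell+1}\qquad(\ell\ge2).
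\end{equation}
Write $w_\ell=\omega\cdot(u-z_\ell)+(\omega\cdot z_\ell-t_\ell)$, expand its
powers, and use (A2) with large $E$. This shows that, on the patches,
\begin{equation}\label{f2}
w_\ell^{\,j}\text{ is within }O(R^{-(\kappa+1)\ell})\text{ of }
\mathcal A_\ell\qquad(0\le j\le\kappa).
\end{equation}

Next, expand $P_i$ about $z=z_{L-1}$ and use (A2) in the same way. Up to an
element of $\mathcal A_{L-1}\subset\mathcal N_L$ and a negligible error, we
are left with
\[
\sum_{|\gamma|=\kappa+1}B_{i,\gamma}(z,u)(u-z)^\gamma,
\]
where the polynomials $B_{i,\gamma}$ have bounded coefficients. Replacing
both arguments of $B_{i,\gamma}$ by $z_{\kappa+1}$ costs
$O(R^{-(\kappa+1)}R^{-(\kappa+1)(L-1)})$, which is admissible. By the
spanning property in the proof of Lemma~\ref{le2}, it now suffices to treat
the functions
\[
\xi\,(\omega\cdot(u-z))^{\kappa+1}=\xi\,(w_{L-1}+\Delta)^{\kappa+1},
\qquad\xi\in\mathcal D_{\kappa+1},
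\]
where $\Delta=t_{L-1}-\omega\cdot z=O(R^{-(L-1)})$. Expand the power. By
\eqref{f1} and \eqref{f2}, each term that contains $\Delta$ is within
$O(R^{-(\kappa+2)(L-1)})$ of $\mathcal N_L$. This is admissible because
$L\ge\kappa+2$. Only $\xi w_{L-1}^{\kappa+1}$ remains.

For this term we use the identity
\begin{equation}\label{binom}
w_\ell^{\,j}=w_{\ell-1}^{\,j}
+\sum_{b<j}\binom jb(-s_\ell)^{j-b}\,w_{\ell-1}^{\,b}.
\end{equation}
We show by induction on $j=0,\dots,\kappa$ that
\begin{equation}\label{f3}
\xi w_\ell^{\,j}\text{ is within }O(R^{-(\kappa+1)(\ell-1)})\text{ of }
\mathcal N_\ell\qquad(\kappa+2+j\le\ell\le L).
\end{equation}
For $j=0$ this follows from \eqref{f1}. For $j\ge1$, multiply \eqref{binom}
by $\xi$. The first term on the right is handled by \eqref{f1} and
\eqref{f2}. In each other term, replace $\xi w_{\ell-1}^{\,b}$ by its
approximation in $\mathcal N_{\ell-1}$, and multiply by the power of
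$s_\ell$ using Lemma~\ref{le2}a). The result lies in $\mathcal N_\ell$, and
the error is
\[
O(R^{-(\ell-1)-(\kappa+1)(\ell-2)}).
\]
Since $\ell-1\ge\kappa+1$, this proves \eqref{f3}.

Finally, take $j=\kappa+1$ and $\ell=L$ in \eqref{binom}, and multiply by
$\xi$. The left-hand side is $O(R^{-(\kappa+1)L})$. Because
$L-1\ge2\kappa+2$, statement \eqref{f3} applies to $\xi w_{L-1}^{\,b}$ for
all $b\le\kappa$. As before, the sum over $b$ is then within
\[
O(R^{-(L-1)-(\kappa+1)(L-2)})=O(R^{-(\kappa+1)L})
\]
of $\mathcal N_L$. Hence the same holds for $\xi w_{L-1}^{\kappa+1}$. This
settles case (iii).

\subsection{Key step 5: Reading digits on $\M_0$, and the case (iv)}
Let $u$ consist of the first $d^*$ coordinates. Let $A$ be the set of
points of $\M_0$ with $u\in[0,1)^{d^*}$ for which no component of $u$ lies
in a ramp of any $\tilde b_j$ with $j>\nu$. Since $\mu$ has a bounded
density,
\begin{equation}\label{bad}
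\mu(\M_0\setminus A)\le C\sum_{j>\nu}2^{-j^2}\le CM^{-\nu}.
\end{equation}
We will also use the inequality
\begin{equation}\label{tail}
\sum_{j'>j}2^{d^*}\eta_{j'}\le\eta_j/2 .
\end{equation}

Split \eqref{rough} as $g_l=\bar g_l+y_l$, where $\bar g_l$ contains the
terms with $j\le\nu$. By \eqref{tail}, $0\le y_l\le M^{-\nu}$. The
breakpoints of $\tilde b_1,\dots,\tilde b_\nu$ cut $[0,1)$ into $O(M)$
half-open intervals, each inside a dyadic interval of length $1/M$. Their
products are $O(R)$ boxes, and we let the patches be the parts of $A$ above
these boxes.

On the $i$-th box, $(\bar g_l)_l$ equals an affine map $\lambda_i$ with
bounded coefficients. The functions $F_i(u)=f(u,\lambda_i(u))$ are
uniformly $p$-smooth, and on $A_i$
\[
|f(x)-F_i(u)|\le CM^{-\nu\min\{p,1\}}=O(M^{-2p}).
\]
Conditions (A1) and (A2) hold with $k=d^*$ and $\kappa=1$.

We turn to (A3). Each $\bar g_l$ is a sum of univariate piecewise linear
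functions with $O(M)$ breakpoints in total. So layer $1$ computes
$y_l=x^{(d^*+l)}-\bar g_l(u)$. It also computes an integer code of the box
and the first $\nu$ digits of each $u^{(i)}$. Layer $2$ computes the
products $\ind_{A_i}\cdot(1,x)$.

Divide the digit positions $j>\nu$ into consecutive blocks
$I_1,I_2,\dots$ of length $d\nu$. Each residue modulo $d$ occurs $\nu$
times in each block. Call a position \emph{stored} if its residue is one of
$1,\dots,d-d^*$. We claim that, on $A$,
\begin{itemize}
\item layer $\ell+1$ computes the digits of $u$ in the stored positions of
$I_\ell$;
\item layer $\ell+2$ computes the digits of $u$ in the other positions of
$I_\ell$.
\end{itemize}

Both claims follow by induction on $\ell$. For the first, subtract from
$y_l$ the contribution of the earlier blocks, which is linear in known
digits. What remains is
\[
\sum_{j\ge\min I_\ell,\ j\equiv l\ (\mathrm{mod}\ d)}\eta_j
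\sum_{i=1}^{d^*}2^{i-1}b_j(u^{(i)}).
\]
This number involves $d^*\nu$ digits from $I_\ell$. By \eqref{tail}, their
$R$ possible configurations place it in $R$ disjoint intervals. So these
digits are step functions of this number, all with the same $R$ steps.

For the second claim, subtract from $u^{(i)}$ the contributions of all
positions before $I_\ell$ and of the stored positions in $I_\ell$. These
are known after layer $\ell+1$. What remains is the contribution of
$d^*\nu$ unknown digits, plus a tail in $[0,2^{-\max I_\ell})$. Again the
$R$ configurations give disjoint intervals.

Thus $V_{L-2}$, restricted to $A$, satisfies (A3) with
$H=1+(L-4)d\ge\max\{p,2\}$. By Lemma~\ref{le3}c), layer $L-1$ approximates
$f$ within $O(M^{-2p})$ on $A$. Layer $L$ truncates the output at
$\pm\|f\|_\infty$. By \eqref{bad}, the squared $L_2(\mu)$ error is
$O(M^{-4p}+M^{-\nu})=O(M^{-4p})$. Together with Lemma~\ref{le1}, this
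completes the proof of Theorem~\ref{th3}.\hfill$\Box$

\section{Lower bounds for networks of fixed depth}\label{s4}

\subsection{Two lower bounds}
Fix $L\in\N$, let $\mu$ be the uniform distribution on a Lipschitz-manifold
$\M$, and put
\[
\mathcal E(f,r)=\inf_{g\in\F(L,r),\ \beta>0}\int|f-T_\beta g|^2\,d\mu,
\qquad
\vartheta=\begin{cases}2&\text{if }d<2d^*,\\ d+1&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{th4}
\textbf{a)} If $\M$ has a smooth piece that is nowhere $(\kappa+1)$-free,
then there is a polynomial $f$ with $\mathcal E(f,r)\ge c\,r^{-2(\kappa+1)L}$
for all $r\in\N$.

\noindent\textbf{b)} For every Lipschitz-manifold $\M$ there are
polynomials $f_1,\dots,f_N$ such that, for each $\varepsilon>0$, some
$c_\varepsilon>0$ and all $r\in\N$,
\[
\max_i\mathcal E(f_i,r)\ge c_\varepsilon\,r^{-2\vartheta dL/d^*-\varepsilon}.
\]
\end{theorem}

We regard $T_\beta g=\sigma(g+\beta)-\sigma(g-\beta)-\beta$ as a network
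with an extra layer of two neurons. The \emph{pattern} of a point records
which neurons have a positive input there. On a set where the pattern of
the earlier layers is constant, the input of each neuron is an affine
function of $x$. The same holds for the output on a set where the whole
pattern is constant.

\subsection{Proof of Theorem~\ref{th4}a)}
In the \emph{first step} we choose $f$ and a good part of the piece. After
shrinking, the piece is a graph $x=\psi(u)$ over $d^*$ of the coordinates.
At no point do the functions $a\cdot(1,\psi)$ realize all Taylor
polynomials of degree $\kappa+1$. On the open set where the dimension of
the realized space is maximal, this space varies continuously. So there are
a polynomial $f=f(u)$ and an open set $U$ such that
\begin{equation}\label{jet}
\max_{|\gamma|\le\kappa+1}
\big|\partial^\gamma\big(f-a\cdot(1,\psi)\big)(u)\big|\ge c
\qquad(a\in\R^{d+1},\ u\in U).
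\end{equation}
Let $\Phi=(1,\psi,f)$, and let $W$ be the span of its $D=d+2$ components.
Put $D'=\max\{d^*D,\kappa+1\}$ and $\Gamma=\{0,\dots,D'\}^{d^*}$.

For a direction $e\in\Gamma\setminus\{0\}$, let $j\le D$ be the largest
integer such that $\Phi,\partial_e\Phi,\dots,\partial_e^{j-1}\Phi$ are
linearly independent at some point of $U$. Near that point,
$\partial_e^j\Phi$ is a combination of these vectors with smooth
coefficients. Differentiating $D-j$ times gives
\begin{equation}\label{ode}
\partial_e^Dw=\sum_{i<D}c_{e,i}\,\partial_e^iw\qquad(w\in W),
\end{equation}
with smooth functions $c_{e,i}$ that do not depend on $w$. We shrink $U$
once for each $e$. This yields a closed ball $B$ on which \eqref{jet} and
all equations \eqref{ode} hold.

If $B$ is small enough, then on every segment in $B$ with a direction
$e\in\Gamma\setminus\{0\}$, each $w\in W$ has fewer than $D$ zeros or
vanishes identically. Indeed, suppose that it has $D$ zeros. By Rolle's
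theorem,
$\sup|\partial_e^iw|\le(\operatorname{diam}B)^{D-i}\sup|\partial_e^Dw|$ on
the segment for $i<D$. Then \eqref{ode} forces $\partial_e^Dw=0$ there, and
so $w=0$.

In the \emph{second step} we bound the error of a single affine function on
a small grid. Use \eqref{ode} for the coordinate directions and induction
on the order. This shows that each derivative of $w\in W$ is a combination,
with fixed smooth coefficients, of the derivatives $\partial^\gamma w$ with
$\gamma\in\{0,\dots,D-1\}^{d^*}$. Gronwall's inequality for the vector of
these derivatives gives
\[
\|w\|_{C^{D'+1}(B)}\le C\max_{|\gamma|\le D'}|\partial^\gamma w(u)|
\qquad(u\in B).
\]
Let $B'$ be the concentric ball of half the radius. For $u\in B'$ and small
$\rho>0$, put
$N_\rho=\max_{|\gamma|\le D'}\rho^{|\gamma|}|\partial^\gamma w(u)|$. No
nonzero polynomial of degree at most $D'$ vanishes on $\Gamma$. So the
Taylor polynomial of degree $D'$ of $w$ at $u$ has absolute value at least
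$cN_\rho$ at some point of $u+\rho\Gamma$. By the last display, the Taylor
remainder there is at most $C\rho N_\rho$. With \eqref{jet} we obtain, for
all $\rho$ below a fixed threshold,
\begin{equation}\label{stencil}
\max_{e\in\Gamma}\big|\big(f-a\cdot(1,\psi)\big)(u+\rho e)\big|
\ge c\rho^{\kappa+1}\qquad(a\in\R^{d+1},\ u\in B').
\end{equation}

In the \emph{third step} we consider a network $T_\beta g$ along a segment
in $B$ with a direction $e\in\Gamma\setminus\{0\}$. By the bound on the
zeros, a layer of width $r$ splits each interval of constant pattern into
at most $2Dr+1$ intervals, counting single points. So the segment consists
of at most $Cr^L$ intervals on which $\psi(u)$ has a constant pattern. By
Fubini's theorem, the points $u\in B'$ for which $\psi(u)$ and
$\psi(u+\rho e)$ have different patterns form a set of volume at most
$C\rho r^L$.

Choose $\rho=cr^{-L}$ with $c$ small. For at least half of the $u\in B'$,
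the network then agrees with one affine function on $\psi(u+\rho\Gamma)$.
Now \eqref{stencil} yields
\[
|\Gamma|\int_B|f-(T_\beta g)\circ\psi|^2\,du
\ge\int_{B'}\max_{e\in\Gamma}
\big|\big(f-(T_\beta g)\circ\psi\big)(u+\rho e)\big|^2du
\ge c\,r^{-2(\kappa+1)L}.
\]
Since $\mu$ dominates a multiple of the image under $\psi$ of Lebesgue
measure on $B$, the assertion follows.\hfill$\Box$

\subsection{Proof of Theorem~\ref{th4}b)}
A rough manifold may cross a hyperplane arbitrarily often, so we can no
longer count intervals. Instead we bound the mass on which a single linear
region can be accurate. Let $\Pi$ be the space of real polynomials of
degree at most $d+1$ in $d^*$ variables, with the Euclidean norm of the
coefficients. The next lemma is proved in the appendix.

\begin{lemma}\label{le4}
Let $0<\theta<d^*/\vartheta$. There is a constant $C$ such that, for every
subspace $J\subset\Pi$ of codimension $d+1$ and every $t>0$,
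\[
\operatorname{vol}\big\{u\in[0,1]^{d^*}:|P(u)|\le t\|P\|
\text{ for all }P\in J\big\}\le Ct^\theta .
\]
\end{lemma}

After a similarity we may assume $\M\subset[0,1]^d$. Let $\psi$ be one of
its bi-Lipschitz charts. By Rademacher's theorem, the derivative of $\psi$
exists and has rank $d^*$ almost everywhere. So there is a projection $u$
onto $d^*$ coordinates such that the Jacobian of $u\circ\psi$ is nonzero on
a set of positive volume. By the area formula, the image under $u\circ\psi$
of Lebesgue measure on this set has a density. Restricting to where this
density is at most a large constant, and scaling, we obtain a nonzero
measure $\mu_0\le\mu$ under which $u$ has a bounded density.

As polynomials $f_i$ we take the monomials $u^\alpha$ with
$|\alpha|\le d+1$. Let $g_\alpha$ be arbitrary truncated networks from
$\F(L,r)$, and put
\[
\Delta(x)=\Big(\sum_\alpha|u(x)^\alpha-g_\alpha(x)|^2\Big)^{1/2}.
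\]
Any $j$ affine functions on $\R^d$ produce $O(j^d)$ sign patterns.
Therefore the joint patterns of all the $g_\alpha$ partition $\R^d$ into at
most $Cr^{dL}$ regions.

On one region $G$, every $g_\alpha$ agrees with an affine function. The
affine functions form a space of dimension $d+1$. So there is a subspace
$J\subset\Pi$ of codimension $d+1$ such that
$\sum_\alpha c_\alpha g_\alpha=0$ on $G$ whenever
$P=\sum_\alpha c_\alpha u^\alpha\in J$. By the Cauchy--Schwarz inequality,
$|P(u(x))|\le\Delta(x)\|P\|$ for $x\in G$ and $P\in J$. We apply
Lemma~\ref{le4} and sum over the regions:
\[
\mu_0\{\Delta\le t\}\le Cr^{dL}t^\theta .
\]
For $t=cr^{-dL/\theta}$ with $c$ small, this is at most half the mass of
$\mu_0$. Hence $\int\Delta^2\,d\mu\ge cr^{-2dL/\theta}$. Choosing $\theta$
close to $d^*/\vartheta$ completes the proof.\hfill$\Box$

\section*{References}
{\footnotesize
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
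\item Bagirov, A.~M., Clausen, C.\ and Kohler, M.\ (2009). Estimation of a
regression function by maxima of minima of linear functions. \emph{IEEE
Trans.\ Inform.\ Theory} 55.
\item Bartlett, P.~L., Maiorov, V.\ and Meir, R.\ (1998). Almost linear
VC-dimension bounds for piecewise polynomial networks. \emph{Neural
Comput.} 10.
\item Burguet, D.\ (2008). A proof of Yomdin--Gromov's algebraic lemma.
\emph{Israel J.\ Math.} 168.
\item de Fernex, T., Ein, L.\ and Musta\c{t}\u{a}, M.\ (2004).
Multiplicities and log canonical threshold. \emph{J.\ Algebraic Geom.} 13.
\item Demailly, J.-P.\ and Koll\'ar, J.\ (2001). Semi-continuity of complex
singularity exponents and K\"ahler--Einstein metrics on Fano orbifolds.
\emph{Ann.\ Sci.\ \'Ecole Norm.\ Sup.} 34.
\item Gromov, M.\ (1986). \emph{Partial Differential Relations}. Springer.
\item Gromov, M.\ (1987). Entropy, homology and semialgebraic geometry.
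\emph{Ast\'erisque} 145--146.
\item Jiao, Y., Shen, G., Lin, Y.\ and Huang, J.\ (2023). Deep
nonparametric regression on approximate manifolds: nonasymptotic error
bounds with polynomial prefactors. \emph{Ann.\ Statist.} 51.
\item Kohler, M.\ and Langer, S.\ (2021). On the rate of convergence of
fully connected deep neural network regression estimates. \emph{Ann.\
Statist.} 49.
\item Kohler, M., Langer, S.\ and Reif, U.\ (2021). Estimation of a
regression function on a manifold by fully connected deep neural networks.
arXiv preprint, July 2021.
\item Liu, Y., Wang, Z., Wu, L.\ and Zhang, S.\ (2026). Smoothness
adaptivity in constant-depth neural networks: optimal rates via smooth
activations. arXiv:2602.19691.
\item Lu, J., Shen, Z., Yang, H.\ and Zhang, S.\ (2021). Deep network
approximation for smooth functions. \emph{SIAM J.\ Math.\ Anal.} 53.
\item Nagler, T.\ (2026). Optimal approximation of smooth functions by ReLU
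neural networks. arXiv:2610.22693.
\item Nagler, T.\ and Langer, S.\ (2026). Optimal neural network
approximation of smooth compositional functions on sets with low intrinsic
dimension. arXiv:2602.03539.
\item Nakada, R.\ and Imaizumi, M.\ (2020). Adaptive approximation and
generalization of deep neural network with intrinsic dimensionality.
\emph{J.\ Mach.\ Learn.\ Res.} 21.
\item Petersen, P.\ and Voigtlaender, F.\ (2018). Optimal approximation of
piecewise smooth functions using deep ReLU neural networks. \emph{Neural
Networks} 108.
\item Raghu, M., Poole, B., Kleinberg, J., Ganguli, S.\ and
Sohl-Dickstein, J.\ (2017). On the expressive power of deep neural
networks. \emph{Proc.\ ICML}.
\item Safran, I.\ and Shamir, O.\ (2017). Depth-width tradeoffs in
approximating natural functions with neural networks. \emph{Proc.\ ICML}.
\item Schmidt-Hieber, J.\ (2019). Deep ReLU network approximation of
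functions on a manifold. arXiv:1908.00695.
\item Schmidt-Hieber, J.\ (2021). The Kolmogorov--Arnold representation
theorem revisited. \emph{Neural Networks} 137.
\item Siegel, J.~W.\ (2023). Optimal approximation rates for deep ReLU
neural networks on Sobolev and Besov spaces. \emph{J.\ Mach.\ Learn.\ Res.}
24.
\item Stone, C.~J.\ (1982). Optimal global rates of convergence for
nonparametric regression. \emph{Ann.\ Statist.} 10.
\item Yarotsky, D.\ (2017). Error bounds for approximations with deep ReLU
networks. \emph{Neural Networks} 94.
\end{list}}

\section*{Appendix}
\textbf{Auxiliary results for the proof of Lemma~\ref{le4}.}
We write $k=d^*$ and use two published results.
\begin{enumerate}
\item[(DK)] Let $S_0$ be a nonzero polynomial on $\mathbb C^k$, let
$0<\tau<\tau'$, and assume that $|S_0|^{-2\tau'}$ is locally integrable.
Let $\mathcal K\subset\mathbb C^k$ be compact. Then
$\int_{\mathcal K}|S|^{-2\tau}$ is uniformly bounded for all polynomials
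$S$ of bounded degree that are sufficiently close to $S_0$. This is
contained in Main Theorem~0.2 of Demailly and Koll\'ar (2001).
\item[(YG)] For $k,D,j\in\N$ there is a constant $C$ with the following
property. Let $S$ be a real polynomial of degree at most $D$, and let
$Z=\{u\in[0,1]^k:|S(u)|\le\eta\}$ have positive volume. Then $Z$ is covered
by the images of at most $C$ maps $\phi:(0,1)^k\to Z$ of class $C^j$ whose
derivatives up to order $j$ are bounded by $C$. This is a case of the
Yomdin--Gromov lemma; see Gromov (1987) and Burguet (2008).
\end{enumerate}

\begin{lemma}\label{le5}
Let $a_1,\dots,a_k\ge0$ have sum $k$. Then at least $d+2$ multi-indices
$\alpha$ with $|\alpha|\le d+1$ satisfy $a\cdot\alpha\le\vartheta$.
\end{lemma}
\begin{proof}
The set of solutions is closed under decreasing an entry. If it contains
some $\alpha$ with $|\alpha|>d+1$, it thus contains one of each order
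$0,\dots,d+1$. So we may ignore the restriction on $|\alpha|$.

Assume $a_1\le\dots\le a_k$, so that $a_1\le1$. Let $e_i$ denote the unit
vectors. If $\vartheta=d+1$ or $a_1=0$, the multiples of $e_1$ suffice.
Otherwise $\vartheta=2$ and $d+2\le2k+1$, and we show that there are at
least $2k$ nonzero solutions.

Suppose first that $a_1\le1/2$. For each $i$, at least $(2-a_i)/a_1$ of the
vectors $e_i+je_1$, $j\in\N_0$, are solutions. All these vectors are
distinct, and their number is at least $k/a_1\ge2k$.

Now suppose that $a_1>1/2$. Let $l$ be the number of $a_i\le1$, and let
$l'$ be the number of $a_i>2$. From $\sum_i(a_i-1)=0$ we get $l>2l'$. There
are $k-l'$ solutions of order one.

To count those of order two, read indices modulo $k$. For each residue $b$
we have $\sum_i(a_i+a_{b-i})=2k$. So there is a solution $e_i+e_j$ with
$i+j\equiv b$. Moreover, all $l(l+1)/2$ vectors $e_i+e_j$ with
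$i\le j\le l$ are solutions, and they account for at most $2l-1$ residues.
Hence the number of solutions of order two is at least
\[
\frac{l(l+1)}2+k-(2l-1)=k+\frac{(l-1)(l-2)}2\ge k+l'.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le4}]
The subspaces of codimension $d+1$ form a compact set. It therefore
suffices to prove the bound for small $t$ and for $J$ near a fixed subspace
$J_0$.

Order the monomials lexicographically. Let $\Sigma$ be the set of leading
exponents of the nonzero elements of $J_0$. It contains all but $d+1$ of
the multi-indices of order at most $d+1$. By Lemma~\ref{le5}, for every $a$
as in that lemma, some $\alpha\in\Sigma$ satisfies
$a\cdot\alpha\le\vartheta$. By the minimax theorem, some convex combination
of the elements of $\Sigma$ has all entries at most $\vartheta/k$. Its
weights solve a rational system of linear inequalities, so they can be
chosen rational. Thus there are $P_1,\dots,P_N\in J_0$, with repetitions
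allowed, such that all entries of the leading exponent of
$S_0=P_1\cdots P_N$ are at most $N\vartheta/k$.

Let $0<\tau<k/(N\vartheta)$. For a monic polynomial $G$ in one complex
variable of degree at most $N\vartheta/k$, the integral of $|G|^{-2\tau}$
over a fixed disc is bounded independently of the roots. This follows from
H\"older's inequality applied to the linear factors. We integrate
$|S_0|^{-2\tau}$ one variable at a time, in lexicographic order. Each
integration replaces the polynomial by its leading coefficient in that
variable, at the cost of a constant factor. So $|S_0|^{-2\tau}$ is locally
integrable on $\mathbb C^k$ for every such $\tau$.

For $J$ near $J_0$, let $S$ be the product of the orthogonal projections of
$P_1,\dots,P_N$ onto $J$. Let $\mathcal K$ be the closed polydisc of radius
$2$ about the origin. By (DK) and Markov's inequality,
\begin{equation}\label{complex}
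\operatorname{vol}_{2k}\{\zeta\in\mathcal K:|S(\zeta)|\le\eta\}
\le C\eta^{2\tau}\qquad(\eta>0),
\end{equation}
uniformly for $J$ in a neighbourhood of $J_0$. The set in the lemma is
contained in
\[
Z=\{u\in[0,1]^k:|S(u)|\le\eta\},\qquad\eta=Ct^N.
\]

It remains to pass from complex to real volume. Assume
$\operatorname{vol}Z>0$, and apply (YG) with a fixed $j\ge2$. By the area
formula, one of the maps $\phi$ has a point $y_0$ with
$|\det\phi'(y_0)|\ge c\operatorname{vol}Z$. Let $\phi_0$ be the Taylor
polynomial of degree $j-1$ of $\phi$ at $y_0$, and put $\rho=\eta^{1/j}$.

For small $\eta$, there is a cube in $(0,1)^k$ of side $\rho$ with a vertex
at $y_0$. On this cube $\|\phi-\phi_0\|\le C\eta$, and therefore
$|S\circ\phi_0|\le C\eta$. The polynomial $S\circ\phi_0$ has bounded
degree. By equivalence of norms, the same bound holds, with a larger
constant, on the complex polydisc $U$ of radius $\rho$ about $y_0$. Also,
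$\phi_0(U)\subset\mathcal K$ for small $\eta$.

By B\'ezout's theorem, almost every point of $\mathbb C^k$ has at most
$j^k$ preimages under $\phi_0$. The mean value inequality for the
holomorphic function $\det\phi_0'$, the area formula and \eqref{complex}
now give
\[
c\,\rho^{2k}(\operatorname{vol}Z)^2\le\int_U|\det\phi_0'|^2
\le j^k\operatorname{vol}_{2k}\phi_0(U)\le C\eta^{2\tau}.
\]
Hence $\operatorname{vol}Z\le Ct^{N\tau-Nk/j}$. For $\tau$ close to
$k/(N\vartheta)$ and $j$ large, this exponent exceeds $\theta$.
\end{proof}

\end{document}
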